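# The Edge Density Barrier Without Vertex Cuts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the computational lower bound of Lu et al. (2018) for testing combinatorial structures in Gaussian graphical models, and give a short, self-contained proof. After one linear change of variables, the null graph contributes only independent additive noise, which can be discarded. Two alternatives then interact only through their common vertices, so no walks need to be counted and no cuts need to be analyzed. The proof recovers the full dependence on the weak edge density and the vertex cut ratio, with an explicit constant. It also shows that the risk equals one at finite sample size, for a single oracle that works against every algorithm within the query budget.

## 1. Introduction

A basic question about a graphical model is whether its graph contains a prescribed structure, such as a clique. Neykov et al. (2019) studied how strong the signal must be for this question to be answerable at all. Lu et al. (2018) showed that an algorithm limited to polynomially many statistical queries can need a much stronger signal. Their main result, Theorem 7, bounds this signal strength in terms of two features of the family of alternatives: the weak edge density $\mu$ and the vertex cut ratio $\zeta$.

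The difficulty in such a bound is to control the correlation between the likelihood ratios of two alternatives. When the null graph has edges, even vertex-disjoint alternatives can be correlated, through paths of the null graph that join them. A vertex cut measures this interaction. Our goal is to remove the interaction before any correlation is computed.

**Our Contribution:** First, we prove the theorem from one lemma and a union bound. The lemma rests on the identity
$$\Theta_0(\Theta_0+D)^{-1}\Theta_0=\Theta_0-D+D(\Theta_0+D)^{-1}D .$$
It says that a perturbation $D$ of the precision matrix changes the covariance of $\Theta_0X$ only on the vertices that $D$ touches. Splitting off independent noise then replaces the null covariance by the identity.

Second, the argument needs weaker hypotheses. The vertex cut ratio is replaced by one tail bound on the number of shared vertices, and the null graph enters only through an eigenvalue bound.

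The printed theorem leaves the parameter $s$ undefined for a general family and has a misplaced maximum in the definition of $\zeta$. We explain how we read both in §3.1.

**Related Work:** Our outer argument is standard in the statistical query model of Kearns (1998). One answers queries with their null expectations and uses Cauchy–Schwarz to limit the alternatives that a query excludes; see Szörényi (2009) and, for averages over subfamilies, Feldman et al. (2013). Wang et al. (2015) developed this argument for the present oracle model, and Lu et al. (2018) follow the same outline. Cao et al. (2018) and Jin et al. (2020) give oracle lower bounds for Ising models, the latter in terms of vertex overlaps. Brennan et al. (2020, §8.5) treat a planted regular subgraph in a Gaussian graphical model. Discarding independent noise is the classical data-processing principle. The determinant formula (8) is also known; see, e.g., Han et al. (2023, §C.6).

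Our proof dispenses with two steps of the closest arguments. Neykov et al. (2019) handle a nonempty null graph by expanding determinants into closed walks through that graph, and our change of variables replaces this. Wang et al. (2015) bound the excluded alternatives through an extremal subfamily, and we use a single truncation. Lu et al. defer their details to a supplement that we could not consult, so these comparisons are with their outline and with the papers just named.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. An edge set $S$ has vertex set $V(S)$ and adjacency matrix $A_S$. Recall that $\|A_S\|$ is at most the maximum degree of $S$. The *overlap* of two edge sets is
$$u(S,S')=|V(S)\cap V(S')|.$$
We write $\operatorname{avg}$ for a uniform average. Averages over pairs include the pairs with $S=S'$.

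**Organization:** §2 recalls the model. §3 states and proves the lower bound. Appendix A shows that some condition on the null graph is necessary.

## 2. Background

We use the framework of Lu et al. (2018).

### 2.1. Combinatorial Inference Problems

Let $X\sim N_d(0,\Theta^{-1})$ with $d\ge2$. The graph of $\Theta$ has vertex set $V=\{1,\dots,d\}$ and an edge for each nonzero off-diagonal entry. Fix disjoint classes of graphs $\mathcal G_0,\mathcal G_1$ and a signal strength $\theta>0$. Let $\mathcal C_i$ consist of the positive definite matrices with unit diagonal, all nonzero entries at least $\theta$, and graph in $\mathcal G_i$. The problem is to test $\Theta\in\mathcal C_0$ against $\Theta\in\mathcal C_1$. There are three standard instances.

**Clique Detection.** The null graph is empty, and the alternative is a clique on some $s$ vertices.

**Test of Nearest Neighbor Graph.** The null graph is empty. In the alternative, some $s$ vertices are placed around a cycle in increasing order and joined whenever their cyclic distance is at most $s/4$.

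**Small Clique vs Large Clique.** The null graph is a triangle, and the alternative is a clique on $s\ge4$ vertices.

### 2.2. Oracle Computational Model

An algorithm $\mathscr A$ asks at most $T$ queries $q:\mathbb R^d\to[-B,B]$. Each query, and the decision to halt, is determined by the earlier responses.

**Definition 1** (Statistical Query Oracle). Fix a sample size $n$ and $\xi\in(0,1)$, and put
$$\tau_t(q,\Theta)=\max\Big\{tB,\ \sqrt{2t\,[B^2-(\mathbb E_\Theta q)^2]}\Big\}.$$
An oracle $r$ is valid if, under each $\Theta$, with probability at least $1-2\xi$ it answers every query $q$ within $\tau_t(q,\Theta)$ of $\mathbb E_\Theta q$. Here $t=[c_{\mathscr A}+\log(1/\xi)]/n$, and $c_{\mathscr A}\ge0$ is the capacity of the query set (the logarithm of its size when finite).

Throughout, let $\epsilon=\log(1/\xi)/n$. Since $\tau_t$ increases with $t$, an oracle whose error never exceeds $\tau_\epsilon$ is valid for every algorithm. The risk is
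$$R_n(\mathcal C_0,\mathcal C_1,\mathscr A,r)=\inf_\psi\Big[\sup_{\Theta\in\mathcal C_0}\mathbb P_\Theta(\psi=1)+\sup_{\Theta\in\mathcal C_1}\mathbb P_\Theta(\psi=0)\Big],$$
where $\psi$ ranges over tests based on the queries and responses. A constant test shows that $R_n\le1$. In asymptotic statements, $d\to\infty$ with $n$.

## 3. Main Results

We first state the lower bound and reduce it to a version that involves only overlaps. We then prove that version.

### 3.1. A General Computational Lower Bound

**Definition 2** (Null-Alternative Separator). Let $G_0=(V,E_0)\in\mathcal G_0$. A nonempty family $\mathcal E$ of edge sets is a separator with null base $G_0$ if each $S\in\mathcal E$ is disjoint from $E_0$ and satisfies $(V,E_0\cup S)\in\mathcal G_1$.

We set $\Theta_0=I+\theta A_{E_0}$ and $\Theta_S=\Theta_0+\theta A_S$, and write $\mathbb E_0$ and $\mathbb E_S$ for the corresponding expectations.

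**Definition 3** (Weak Edge Density). With the convention $0/0=0$,
$$\mu=\max_{S,S'\in\mathcal E}\frac{|S\cap S'|}{|V(S\cap S')|^2}.$$

Let $\gamma(S,S')$ be the least size of a set $\tilde V\subseteq V(S\cup S')$ whose removal separates $V(S)\setminus\tilde V$ from $V(S')\setminus\tilde V$ in the graph with edges $E_0\cup S\cup S'$. Such a set must contain every common vertex, so
$$u(S,S')\le\gamma(S,S')\le d. \tag{1}$$
We use nothing else about $\gamma$. In particular, it does not matter whether the graph is first restricted to $V(S\cup S')$.

**Definition 4** (Vertex Cut Ratio). Let $k=\max_{S,S'\in\mathcal E}\gamma(S,S')$ and
$$m_j=\max_{S\in\mathcal E}\big|\{S'\in\mathcal E:\gamma(S,S')=j\}\big|.$$
The vertex cut ratio $\zeta$ is the largest number such that $m_j\ge\zeta m_{j+1}$ for all $0\le j<k$.

Two points of the original statement need comment.

- Lu et al. print the maximum over $S$ inside the braces. Since $\gamma(S',S')\ge2$, that would give $m_0=0$, and the hypothesis $\zeta>1$ could never hold. Their computation for cliques counts the sets $S'$ with $S$ held fixed, as Definition 4 does. Our proof applies equally if the ratios are formed for each $S$ separately and then minimized.
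- We take $s$ to be any bound on the maximum degrees of $G_0$ and of the sets $S\in\mathcal E$. This holds in all three instances and agrees with the role of $s$ in Neykov et al. (2019). If $G_0$ is left unrestricted, the statement is false (Appendix A).

**Theorem 5** (Theorem 7 of Lu et al., with an explicit constant). *Let $\mathcal E$ be a separator, let $\eta>0$, and put $\kappa=1/(16\eta+40)$. Suppose that $\zeta>1$ and*
$$\theta\le\frac{\kappa\log\zeta}{\log d+\log\zeta}\sqrt{\frac{\log(1/\xi)}{\mu n}}\ \wedge\ \frac{\sqrt\mu}{8s}\ \wedge\ \frac1{2k\sqrt\mu}. \tag{2}$$
*Then there is a valid oracle $r$ such that $R_n(\mathcal C_0,\mathcal C_1,\mathscr A,r)=1$ for every algorithm $\mathscr A$ with $T\le d^\eta$. In particular, $\liminf_{n\to\infty}R_n=1$ whenever (2) holds and $\liminf_{d\to\infty}\zeta>1$.*

We deduce this from the following statement, in which $\mu$ and $k$ need only be upper bounds.

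**Theorem 6** (Overlap Version). *Let $\mathcal E$ be a separator, and let $\eta>0$, $\mu\in(0,1]$ and $s,k,\ell\ge1$. Suppose that:*

*(i) $\Theta_0\succeq I/2$, and each $S\in\mathcal E$ has maximum degree at most $s$ and at most $k$ vertices;*

*(ii) $|S\cap S'|\le\mu\,u(S,S')^2$ for all $S,S'\in\mathcal E$;*

*(iii) at most a fraction $d^{-2\eta-4}$ of the pairs in $\mathcal E^2$ have $u(S,S')>\ell$.*

*If*
$$\theta\le\frac1{8\ell}\sqrt{\frac\epsilon\mu}\ \wedge\ \frac{\sqrt\mu}{8s}\ \wedge\ \frac1{2k\sqrt\mu}, \tag{3}$$
*then there is a valid oracle for which every algorithm with $T\le d^\eta$ has risk one.*

*Proof of Theorem 5.* The sets in $\mathcal E$ are nonempty, so $0<\mu<1/2$. Condition (i) follows from $\|\theta A_{E_0}\|\le\theta s\le1/8$ and $|V(S)|=u(S,S)\le k$. Condition (ii) follows from $V(S\cap S')\subseteq V(S)\cap V(S')$.

Take $\ell=(2\eta+5)(\log d+\log\zeta)/\log\zeta$, which turns (3) into (2). We have $m_j\le\zeta^{-j}m_0\le\zeta^{-j}|\mathcal E|$. By (1), the fraction of pairs with $u>\ell$ is therefore at most
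$$\sum_{\ell<j\le k}\zeta^{-j}\le d\,\zeta^{-\ell}\le d^{-2\eta-4}.$$
This is (iii), so Theorem 6 applies. □

Theorem 6 also treats the three instances at once.

**Corollary 7.** *Consider any instance of §2.1 with $s=O(d^\alpha)$ and $\alpha<1/2$. Put $\ell=3+(4\eta+8)/(1-2\alpha)$. For all large $d$, if $\theta\le\sqrt\epsilon/(8\ell)\wedge1/(8s)$, then there is a valid oracle for which every algorithm with $T\le d^\eta$ has risk one.*

*Proof.* In the first two instances, let $\mathcal E$ contain all the alternatives. In the third, let $G_0$ be a fixed triangle, and let $\mathcal E$ consist of the $s$-cliques containing it, with its edges deleted. Conditions (i), (ii) and (3) hold with $\mu=1$ and $k=s$.

By a union bound, two independent uniform members of $\mathcal E$ share at least $j$ vertices outside $V(E_0)$ with probability at most $(s^2/d)^j$. For large $d$ we have $s^2/d\le d^{-(1-2\alpha)/2}$, so taking $j=\lceil\ell-3\rceil$ gives (iii). □

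### 3.2. Proof of Theorem 6

The following lemma says that a mixture of alternatives with small overlaps barely moves the mean of any query.

**Lemma 8.** *Assume (i), (ii) and (3). Then every $\Theta_S$ is positive definite, and for every nonempty $\mathcal F\subseteq\mathcal E$ and every query $q$,*
$$\Big(\operatorname*{avg}_{S\in\mathcal F}\mathbb E_Sq-\mathbb E_0q\Big)^2\le10\,\mu\theta^2\,\operatorname{Var}_0(q)\operatorname*{avg}_{S,S'\in\mathcal F}u(S,S')^2 .$$

*Proof.* Put $\delta=\theta\sqrt\mu$. By (3),
$$\theta s\le1/8,\qquad 8\theta^2s\le\delta,\qquad \delta k\le1/2. \tag{4}$$
Thus $\|\theta A_S\|\le1/8$, which gives $\Theta_S\succeq3I/8$ and $\|\Theta_S^{-1}\|\le8/3$.

**Step 1: Removing the null graph.** Define the symmetric matrices
$$H_S=\theta^2A_S\Theta_S^{-1}A_S,\qquad K_S=2(H_S-\theta A_S)=-2\theta\,(I-\theta A_S\Theta_S^{-1})\,A_S .$$
Both vanish outside $V(S)\times V(S)$. The columns of $A_S$ have norm at most $\sqrt s$, and $\|I-\theta A_S\Theta_S^{-1}\|\le4/3$. With $e_j$ the standard basis vectors, (4) gives
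$$\|K_S\|\le\tfrac13,\qquad \|K_Se_j\|^2\le\tfrac{64}9\theta^2s\le\delta,\qquad |(H_S)_{ij}|\le\tfrac83\theta^2s\le\tfrac\delta3 . \tag{5}$$

Substituting $\Theta_0=\Theta_S-\theta A_S$, we find that the covariance of $\Theta_0X$ under $\Theta_S$ is
$$\Theta_0\Theta_S^{-1}\Theta_0=\Theta_0-\theta A_S+H_S=\big(\Theta_0-\tfrac12I\big)+\tfrac12(I+K_S). \tag{6}$$
Hence $\Theta_0X$ has the law of $W+Y/\sqrt2$, where $W\sim N(0,\Theta_0-I/2)$ and $Y\sim N(0,I+K_S)$ are independent. Under $\Theta_0$ the same holds with $Y\sim N(0,I)$ and the same law of $W$.

Let $f(y)=\mathbb E_W\,q\big(\Theta_0^{-1}(W+y/\sqrt2)\big)$, and let $L_S$ be the density of $N(0,I+K_S)$ relative to $N(0,I)$. Write $\mathbb E$ and $\operatorname{Var}$ for moments under $N(0,I)$. Then $\mathbb E_0q=\mathbb Ef$ and $\mathbb E_Sq=\mathbb E[fL_S]$, and Jensen's inequality gives $\operatorname{Var}(f)\le\operatorname{Var}_0(q)$. Denote averages over $S\in\mathcal F$ by a bar. By Cauchy–Schwarz,
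$$\Big(\operatorname*{avg}_{S\in\mathcal F}\mathbb E_Sq-\mathbb E_0q\Big)^2=\big(\mathbb E[(f-\mathbb Ef)(\bar L-1)]\big)^2\le\operatorname{Var}_0(q)\operatorname*{avg}_{S,S'\in\mathcal F}\big(\mathbb E[L_SL_{S'}]-1\big). \tag{7}$$

**Step 2: One pair.** Write $K=K_S$, $K'=K_{S'}$ and $u=u(S,S')$. By (5), the matrix $M=(I+K)^{-1}+(I+K')^{-1}-I$ is positive definite and $\|KK'\|<1$. Gaussian integration gives
$$\mathbb E[L_SL_{S'}]=\det\big[(I+K)M(I+K')\big]^{-1/2}=\det(I-KK')^{-1/2}=e^x, \tag{8}$$
where $x=\sum_{m\ge1}\operatorname{tr}[(KK')^m]/(2m)$.

Only common vertices contribute to the product:
$$KK'=\sum_{j\in V(S)\cap V(S')}(Ke_j)(K'e_j)^\top .$$
So $\operatorname{tr}[(KK')^m]$ is a sum of $u^m$ terms, each a product of $m$ inner products of columns. By (5), it is at most $(\delta u)^m$ in absolute value. Since $\delta u\le\delta k\le1/2$, summing geometric series gives $|x|\le\delta u$ and $x\le\frac12\langle K,K'\rangle+\frac12\delta^2u^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
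$$\mathbb E[L_SL_{S'}]-1\le\tfrac12\langle K_S,K_{S'}\rangle+\tfrac32\delta^2u^2. \tag{9}$$

**Step 3: Averaging.** By (5), $\langle H_S,H_{S'}\rangle\le\delta^2u^2/9$, since at most $u^2$ entries contribute. By (ii), $\theta^2\langle A_S,A_{S'}\rangle=2\theta^2|S\cap S'|\le2\delta^2u^2$. Averaging over $\mathcal F^2$ gives
$$\operatorname{avg}\langle K_S,K_{S'}\rangle=\|\bar K\|_F^2\le8\|\bar H\|_F^2+8\theta^2\|\bar A\|_F^2\le17\,\delta^2\operatorname{avg}u^2 .$$
Together with (7) and (9), this proves the lemma, because $17/2+3/2=10$. □

*Proof of Theorem 6.* Say that a query $q$ *excludes* $\Theta$ if $|\mathbb E_\Theta q-\mathbb E_0q|>\tau_\epsilon(q,\Theta)$. When the true parameter is $\Theta$, let the oracle answer $\mathbb E_\Theta q$ if $q$ excludes $\Theta$, and $\mathbb E_0q$ otherwise. Its error never exceeds $\tau_\epsilon$, so it is valid.

Fix $q$, and put $\sigma^2=\operatorname{Var}_0(q)$ and $\Delta_S=\mathbb E_Sq-\mathbb E_0q$. We claim that
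$$\mathcal F=\{S\in\mathcal E:\Delta_S>\tau_\epsilon(q,\Theta_S)\}$$
has fewer than $d^{-\eta-1}|\mathcal E|$ members. Suppose not. By (iii), at most a fraction $d^{-2}$ of the pairs in $\mathcal F^2$ have $u>\ell$. As $u\le d$, the average of $u^2$ over $\mathcal F^2$ is at most $\ell^2+1\le2\ell^2$. Lemma 8 and (3) give
$$\Big(\operatorname*{avg}_{S\in\mathcal F}\Delta_S\Big)^2\le20\mu\theta^2\ell^2\sigma^2\le\tfrac5{16}\,\epsilon\sigma^2. \tag{10}$$
On the other hand, for $S\in\mathcal F$ the two terms of $\tau_\epsilon$ give
$$\epsilon\sigma^2\le\epsilon\,[B^2-(\mathbb E_0q)^2]\le\epsilon\,[B^2-(\mathbb E_Sq)^2]+2\epsilon B\Delta_S<\tfrac12\Delta_S^2+2\Delta_S^2 .$$
So every $S\in\mathcal F$ has $\Delta_S>\sqrt{2\epsilon\sigma^2/5}$. This contradicts (10) and proves the claim.

Applying the claim to $q$ and $-q$ shows that each query excludes fewer than $2d^{-\eta-1}|\mathcal E|$ of the matrices $\Theta_S$. Now run $\mathscr A$ under $\Theta_0$. It asks at most $d^\eta$ queries, and $2/d\le1$, so some $\Theta_S$ is excluded by none of them. By induction on the rounds, the run under this $\Theta_S$ has the same queries and responses as the run under $\Theta_0$. Every test therefore satisfies
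$$\mathbb P_{\Theta_0}(\psi=1)+\mathbb P_{\Theta_S}(\psi=0)=1 .$$
Since $\Theta_0\in\mathcal C_0$ and $\Theta_S\in\mathcal C_1$, the risk is one. □

## 4. Conclusion

Identity (6) turns the null graph into noise, and the lower bound of Lu et al. (2018) then follows from a second-moment calculation at the standard Gaussian. The argument also separates the roles of the two structural quantities. The weak edge density bounds the inner product of two adjacency matrices. The vertex cut ratio serves only to make large vertex overlaps rare.

## A. The Null Graph Cannot Be Arbitrary

This appendix is not used in the proof. It shows that Theorem 5 fails, for every $\kappa>0$, if $s$ restricts only the sets in $\mathcal E$.

Let $\theta=1/n$, $\xi=1/8$ and $B=\eta=1$. Let $G_0$ consist of $n$ disjoint stars with $n^2-2n$ leaves each, so that $d=n(n-1)^2$. Let $\mathcal E$ consist of the single edges joining two centers. Take $\mathcal G_0=\{G_0\}$ and $\mathcal G_1=\{(V,E_0\cup S):S\in\mathcal E\}$.

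Here $\mu=1/4$, $k=2$ and $(m_0,m_1,m_2)=\big(\binom{n-2}2,\,2(n-2),\,1\big)$, so $\zeta=(n-3)/4$. The first term of (2) is of order $n^{-1/2}$. Hence (2) holds with $s=2$ for large $n$.

Integrating out the leaves gives the centers a precision matrix whose diagonal entries are at most $1-\theta^2(n^2-2n)=2/n$. Equality holds when all edge weights equal $\theta$, so $\Theta_0$ and every $\Theta_S$ are positive definite. Under any null parameter, the centers are independent. Under any alternative, the two joined centers have off-diagonal precision at least $1/n$, and thus correlation $\rho\le-1/2$.

Query $\operatorname{sign}(X_iX_j)$ for each of the $\binom n2\le d$ pairs of centers. Under the null, all these queries have mean zero. Under an alternative, one has mean $\frac2\pi\arcsin\rho\le-\frac13$. The tolerance is $O(\sqrt{\log n/n})$. For large $n$, rejecting when some response is below $-1/6$ therefore has risk at most $4\xi=1/2$ against every valid oracle.
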